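# Online pricing with positive additive externalities: a SETH-tight scheme for a unique price and the complexity of different prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist with a production cost sells to $n$ buyers who arrive in uniformly random order and exert nonnegative additive influences on each other. Ehsani, Ghodsi, Khajenezhad, Mahini and Nikzad gave a randomized approximation scheme for the best unique price. We give a randomized $(1-\epsilon)$-approximation in time $\tilde O(n\Delta/\epsilon^2)$, where $\Delta$ bounds the out-degrees of the network. This lowers the worst-case dependence on $n$ from cubic to quadratic, and it is nearly linear in the input size on regular networks. Under the Strong Exponential Time Hypothesis for randomized algorithms, the exponent of $n$ is optimal for every $\Delta=n^\beta$ with $0<\beta\le1$. We then consider different prices with asymmetric influences. When exponentially large weights are allowed, no deterministic polynomial-time strategy guarantees a positive fraction of the optimal online profit unless P = PSPACE. On the other hand, for fixed $\epsilon$, a randomized quasi-polynomial-time strategy loses only an $\epsilon$ fraction of the optimal strategy's revenue, plus an inverse-polynomial fraction of the total influence weight.

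*Keywords:* Social networks, Pricing, Approximation algorithm, Online algorithm, Fine-grained complexity

## 1. Introduction

Many products become more useful to a person once her friends own them. A sale then has two effects: it brings in a payment, and it raises what later customers will pay. A seller who cannot choose the order of her customers must weigh the second effect without knowing who comes next.

Ehsani et al. [1] studied this problem on a known network with $n$ buyers, $m$ edges and a random arrival order. Their main approximation theorem [1, Theorem 2] concerns a seller who commits to one price. It finds a $(1-O(\epsilon))$-optimal price with probability $1-\delta$ from $O(nk\epsilon^{-2}\log(k/\delta))$ simulations of the whole market. Here $k=\log_{1+\epsilon}(p_{\max}/p_{\min})$, and $[p_{\min},p_{\max}]$ is the range of candidate prices. Even when the ratio $p_{\max}/p_{\min}$ is polynomial, the resulting time bound is $\tilde O(n(n+m)/\epsilon^3)$. We know of no later improvement.

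For a seller who may charge different prices, they solved the case of symmetric influences exactly. For asymmetric influences they showed that the online optimum can be zero while the offline optimum is positive. That example leaves open whether the online optimum itself can be approximated efficiently.

**Our results.** All results assume nonnegative additive influences and a uniformly random order.

In Section 3 we find a $(1-\epsilon)$-optimal unique price, with probability $1-\delta$, in time $O(n\Delta\epsilon^{-2}\log^3(n/\epsilon\delta))$, where $\Delta$ bounds the out-degrees (Theorem 2). The number of operations does not depend on the price range. On regular networks of any degree, this saves a factor of $n/\epsilon$ over [1], up to logarithms.

We then prove a matching conditional lower bound (Theorem 3). Under the Strong Exponential Time Hypothesis (SETH) for randomized algorithms, the term $n\Delta$ cannot be reduced by a polynomial factor for any $\Delta=n^\beta$ with $0<\beta\le1$. This holds on sparse acyclic networks with unit weights, and even for a small polynomial approximation ratio.

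In Section 4 we treat different prices without symmetry. Let $W$ be the total influence weight. We give a randomized strategy whose expected profit is below the online optimum by at most $\zeta W$ plus an $\epsilon$ fraction of the optimal strategy's revenue. Each offer takes polynomial time multiplied by $\exp(O(\epsilon^{-2}\log^3(1/\epsilon\zeta)))$ (Theorem 5). A purely multiplicative guarantee is much harder: with weights written in binary, deciding whether the online optimum is positive is PSPACE-complete under Turing reductions (Theorem 8). Section 5 compares the two problems.

**Related work.** Hartline et al. [2] let the seller choose the order of the buyers. Mirrokni et al. [3] combine a fixed price with free copies. Our seller controls neither the order nor, under a unique price, the set of initial adopters.

Stopping a simulation when a budget is spent follows Dagum et al. [4] and the influence maximization algorithm of Borgs et al. [5]. Our lower bound starts from the distributed PCP theorem of Abboud et al. [6]. Peng [7] proved a SETH lower bound for a different cascade problem, dynamic influence maximization.

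The closest work to Theorem 5 is by Cetin et al. [8] and Zhang and Jaillet [9]. They evaluate gradient iterations on a scenario tree by recursive sampling, and we borrow that idea. Their guarantees are additive, and for long horizons their running times are exponential in a power of the inverse accuracy. We iterate a contraction instead. In exchange for a small relative loss of revenue, the dependence on the additive accuracy becomes quasi-polynomial. Our way of splitting edges resembles proportional allocation [10], and the rounding is the threshold rounding of the Lovász extension [11].

Hardness of the optimal online policy is known for stochastic matching, both in a fixed order [12] and in random order [13]. Our reduction uses geometrically decreasing weights to force the gates of a circuit, as in the P-completeness proof for maximum flow [14].

## 2. Model

We use the additive model of [1]. A *market* is a directed graph without loops on $n\ge2$ buyers. It has $m$ edges, out-degrees at most $\Delta\ge1$, and edge weights $w_{i,j}\ge0$. We subtract the production cost from all values and prices. Buyer $i$ then has an initial value $a_i$, which may be negative. When the buyers in $S$ own the product, her value is
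$$v_i(S)=a_i+\sum_{j\in S}w_{j,i}.$$

The buyers arrive in a uniformly random order. We write $i\prec j$ if $i$ arrives before $j$, and $[\cdot]$ for an indicator. Each buyer receives one offer, and she buys exactly when the price is at most her current value. The seller knows the market and maximizes the expected sum of accepted prices. In UniquePrice she fixes one price in advance. In DifferentPrices each price may depend on everything seen so far.

The input numbers are rationals with a common denominator. In Section 3, an arithmetic operation on numbers of comparable length, or the draw of a random index, takes unit time.

## 3. Unique price

Fix an order. By induction along it, the value of buyer $i$ on arrival is a nonincreasing, left-continuous function of the price. Hence she has a *critical price* $r_i$, and she buys exactly when $p\le r_i$.

Let $U_p$ be the number of purchases at price $p$. Put $\mu(p)=E[U_p]$, $R(p)=p\mu(p)$ and $P=\max_i a_i$. If $P\le0$, every positive price is optimal, so assume $P>0$. Nobody buys at a price above $P$, and $1\le U_p\le n$ for $p\le P$. Since $R(P)\ge P$, the maximum $R^*$ of $R$ is attained at some $p^*\in[P/n,P]$.

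### 3.1. A faster approximation scheme

Estimating $\mu(p)$ takes many trials only when $\mu(p)$ is small. We make the cost of a trial proportional to its number of purchases, so that these two effects cancel.

**Lemma 1.** *Let $0<q\le P$. After $O(n)$ preprocessing, one can sample the multiset $\{r_i:r_i\ge q\}$ of a fresh uniformly random order in time $O(U_q\Delta\log n)$. We call this a local trial at $q$.*

**Proof.** Let $j_1,\dots,j_s$ be the in-neighbours of $i$ who precede her and buy at price $q$, sorted by decreasing critical price. At any price $p\ge q$, those who buy form a prefix of this list. So $i$ buys at $p$ exactly when
$$p\le\max\Big\{a_i,\ \max_{1\le t\le s}\min\big(r_{j_t},\,a_i+w_{j_1,i}+\dots+w_{j_t,i}\big)\Big\}.\tag{1}$$
If the right side is at least $q$, it equals $r_i$. Otherwise $i$ does not buy at $q$.

We reveal the order lazily. When a buyer is first touched, she receives a uniformly random unused position. A partial Fisher–Yates shuffle does this in constant time per buyer, and it is undone after the trial.

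The preprocessing lists the buyers with $a_i\ge q$, all of whom buy. Put them in a priority queue ordered by position. Repeatedly remove the earliest buyer $i$ and evaluate (1). If she buys, touch her out-neighbours. To each out-neighbour $j$ who comes later, send $(r_i,w_{i,j})$, and insert $j$ in the queue if she is absent.

A buyer who never enters the queue has initial value below $q$ and receives no influence, so she does not buy. At most $(\Delta+1)U_q$ buyers are touched and at most $\Delta U_q$ messages are sent. Queue operations and sorting add a factor of $O(\log n)$. □

**Maximal Bernstein bound** [15]. Let $X_1,\dots,X_{t_0}$ be i.i.d. in $[0,1]$ with mean $\nu$. For $b>0$,
$$\Pr\Big(\max_{t\le t_0}\Big|\sum_{s\le t}X_s-t\nu\Big|\ge b\Big)\le2\exp\Big(-\frac{b^2}{2t_0\nu+2b/3}\Big).$$

**Algorithm 1.** An approximation scheme for UniquePrice.

1. Set $G=\lceil7/\epsilon\rceil$, $J=\lceil\log_2n\rceil$ and $B=\lceil7G^2\ln(2J(G+1)/\delta)\rceil$.
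2. For each $q\in\{P/2,P/4,\dots,P/2^J\}$:
   - Run local trials at $q$ until they contain at least $Bn$ purchases in total. Let $\tau$ be the number of trials.
   - For each $p=q(1+i/G)$ with $0\le i\le G$, let $\hat\mu(p)$ be the number of recorded critical prices that are at least $p$, divided by $\tau$.
3. Return a price with the largest estimate $p\hat\mu(p)$.

**Theorem 2.** *For $\epsilon,\delta\in(0,1)$, Algorithm 1 runs in time $O(n\Delta\epsilon^{-2}\log^3(n/\epsilon\delta))$. With probability at least $1-\delta$, it returns a price $p$ with $R(p)\ge(1-\epsilon)R^*$.*

**Proof.** For each $q$, every trial has between $1$ and $n$ purchases, so the trials contain at most $(B+1)n$ purchases in total. We locate each critical price in the grid by binary search and take suffix sums. By Lemma 1, the total time is $O(JBn(\Delta\log n+\log G))$, which is within the stated bound.

Put $\eta=1/G$. Fix $q$ and let $t_0=\lceil2Bn/\mu(q)\rceil$. Imagine that the trials continue forever, and let $S_t(p)$ be the sum of $U_p/n$ over the first $t$ trials. For $p\in[q,2q]$ we have $t_0\mu(p)/n\le2B+1\le3B$. The Bernstein bound therefore gives
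$$|S_t(p)-t\mu(p)/n|\le\eta B\quad\text{for all }t\le t_0,\tag{2}$$
except with probability $2e^{-\eta^2B/7}\le\delta/(J(G+1))$. With probability at least $1-\delta$, (2) holds for every $q$ and all its grid prices. Assume that it does.

Then $S_{t_0}(q)\ge2B-\eta B\ge B$, so $\tau\le t_0$. Also $B\le S_\tau(q)\le\tau\mu(q)/n+\eta B$, so $\tau\ge(1-\eta)Bn/\mu(q)$. Applying (2) at $t=\tau$ gives
$$|p\hat\mu(p)-R(p)|\le2q\,\frac{\eta Bn}{\tau}\le\frac{2\eta}{1-\eta}\,q\mu(q)\le3\eta R^*.$$

Some grid price $p$ satisfies $p\le p^*\le(1+\eta)p$. Since $\mu$ is nonincreasing, $R(p)\ge(1-\eta)R^*$. The returned price therefore earns at least $(1-7\eta)R^*\ge(1-\epsilon)R^*$. □

### 3.2. A matching lower bound

*Randomized SETH* states that for every $\gamma>0$ there is a $k$ such that no bounded-error algorithm solves $k$-SAT on $t$ variables in time $O(2^{(1-\gamma)t})$. We use the following result. Its reduction is deterministic, so it applies to randomized algorithms under this hypothesis.

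**Subset gap theorem** [6, Theorem 1.3]. Let $\mathcal A,\mathcal B$ be collections of $N$ subsets each of a universe of size $u=N^{o(1)}$, where all sets in $\mathcal B$ have size $k$. Assuming SETH, for no $\gamma>0$ can an $O(N^{2-\gamma})$-time algorithm distinguish the following cases, where $g=2^{(\log N)^{1-o(1)}}$.

- YES: $b\subseteq a$ for some $a\in\mathcal A$ and $b\in\mathcal B$.
- NO: $|a\cap b|\le k/g$ for all $a\in\mathcal A$ and $b\in\mathcal B$.

**Theorem 3.** *Assume randomized SETH. For all constants $0<\gamma<\beta\le1$ there is a $\sigma>0$ such that no $O(n^{1+\beta-\gamma})$-time algorithm finds, with probability at least $2/3$, a price $p$ with $R(p)\ge n^{-\sigma}R^*$. This holds for acyclic markets with unit weights, at most $2n$ edges, and out-degrees at most $n^\beta$.*

**Proof.** The arrival order will select a few sets of $\mathcal A$. If one of them contains a set of $\mathcal B$, a large cascade can follow.

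Let $D=\lceil12/\gamma\rceil$. Let $\ell$ be the least integer with $(\ell!)^D\ge N$, and put $M=\ell!$. Then $\ell=o(\log N)$ and $M=N^{1/D+o(1)}$. Split $\mathcal B$ into $O(N^{1-\beta})$ groups of at most $N^\beta$ sets. We build one market for each group $\mathcal B'$.

All edges have weight $1$. A buyer of *threshold* $\theta$ has initial value $1-\theta$. At any price in $(0,1]$, she buys exactly when at least $\theta$ of her in-neighbours have bought. Thresholds are $1$ unless stated otherwise. The market has five parts.

- The *selector* is a complete $M$-ary tree of depth $D$, directed away from a root of threshold $0$. Each tree edge is replaced by a path of $\ell$ edges. We identify $N$ of the leaves with the sets of $\mathcal A$.
- Each element of the universe is a buyer, with an edge from every leaf that contains it.
- Each $b\in\mathcal B'$ is a buyer of threshold $\lceil k/8\rceil$, with an edge from each of its elements.
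- The *amplifier* is a complete $M$-ary tree of depth $D+3$, directed away from its root. Every $b\in\mathcal B'$ has an edge to this root.
- One isolated buyer has initial value $M^2$.

Thus $n=\Theta(M^{D+3})=N^{1+3/D+o(1)}$. There are only $N^{1+o(1)}$ edges outside the two trees. For large $N$, the market has at most $2n$ edges and out-degrees at most $\max(M,u,N^\beta)\le n^\beta$.

At a price above $1$ only the isolated buyer can buy, so the best such price earns exactly $M^2$. The best price at most $1$ earns $\mu(1)$. We now bound $\mu(1)$.

*The NO case.* Call a tree edge of the selector *open* if the $\ell$ vertices of its path, excluding the top one, arrive from top to bottom. These events are independent and have probability $1/M$. A tree node buys only if all tree edges above it are open. So at each depth, at most one tree node buys in expectation. The selector therefore makes at most $1+DM\ell$ purchases in expectation. The elements make at most $u$.

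Let $s=\lceil\log_2N\rceil$. A given tree node has at least $s$ open child edges with probability at most $\binom MsM^{-s}\le1/s!=N^{-\omega(1)}$. So with probability $1-N^{-\omega(1)}$, at most $s^D$ leaves buy. These leaves cover at most $s^Dk/g<k/8$ elements of any $b$, and then nobody in $\mathcal B'$ or the amplifier buys. Hence $\mu(1)\le M^{1+o(1)}$ for every group.

*The YES case.* Let $b\subseteq a$, and take the group containing $b$. Generate the order from independent uniform arrival times in $[0,1]$. A fixed leaf of the amplifier buys if the following four independent events occur.

1. The $D\ell+1$ vertices from the selector's root to $a$ arrive in order during $[0,1/4]$.
2. At least $k/8$ elements of $b$ arrive during $(1/4,1/2]$.
3. Buyer $b$ arrives during $(1/2,3/4]$.
4. The $D+4$ vertices from the amplifier's root to the leaf arrive in order during $(3/4,1]$.

Since $(D\ell)!\le D^{D\ell}M^D$, the first event has probability
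$$\frac{4^{-(D\ell+1)}}{(D\ell+1)!}\ge M^{-D}2^{-O(\ell)}=M^{-D-o(1)}.$$
The count in the second event is at most $k$ and has mean $k/4$, so that event has probability at least $1/7$. The last two events have constant probability. Summing over the $M^{D+3}$ leaves gives $\mu(1)\ge M^{3-o(1)}$.

Take $\sigma=1/(2D+6)$, so that $n^\sigma=O(\sqrt M)$. In the NO case, an $n^{-\sigma}$-approximate price exceeds $1$ for every group. In the YES case, it is at most $1$ for the group of $b$. Running the assumed algorithm $O(\log N)$ times per group and taking majorities distinguishes the cases. The total time, including the construction, is
$$N^{1-\beta+(1+3/D)(1+\beta-\gamma)+o(1)}\le N^{2-\gamma/2+o(1)}.$$
This contradicts the subset gap theorem. □

## 4. Different prices

As observed in [1], a seller who wants to serve a buyer should charge her exactly her value. So the seller only has to decide whom to serve.

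A *history* is a nonempty prefix of an order. A *rule* $x$ maps histories to $\{0,1\}$ and says whether the last buyer is served. Given an order, $x_i$ denotes the value of $x$ on the prefix that ends at $i$. The expected profit is
$$\Pi(x)=E\sum_ia_ix_i+I(x),\qquad I(x)=E\sum_{(i,j)}w_{i,j}[i\prec j]\,x_ix_j.\tag{3}$$
The online optimum is $\mathrm{OPT}=\max_x\Pi(x)$. Values are nonnegative before the production cost is subtracted, so $I(x)$ is at most the expected gross revenue of $x$.

Let $W$ be the total edge weight. Let $d_i$ be the total weight of the edges entering or leaving $i$, so that $\sum_i d_i=2W$.

Write $\mathrm{OPT}(Q)$ for the optimum of the market induced by a set $Q$. It is also the optimum over rules of the full market that serve only $Q$. Indeed, the positions of the other buyers are independent of the relative order of $Q$, so they act as random coins and can be fixed. In particular, $\mathrm{OPT}(Q)$ is monotone in $Q$.

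### 4.1. Approximation for asymmetric influences

Fix $\epsilon,\zeta\in(0,1/2]$ and put
$$\eta=\epsilon/3,\qquad\xi=\zeta/8,\qquad\Lambda=\ln(1/\xi),\qquad\kappa=\eta^2/(2\Lambda).$$

We compete with $\max_z(\Pi(z)-\epsilon I(z))$, where $z$ ranges over rules. Refusing a buyer with $a_i<-d_i$ never decreases this objective. We repeatedly delete such buyers and update the degrees. Their arrivals can be ignored, by the argument above.

Call a remaining buyer *sure* if $a_i\ge-\xi d_i$, and *free* otherwise. A free buyer has $a_i<0$ and $\xi d_i<|a_i|\le d_i$.

Consider functions $y$ from histories to $[-\Lambda,0]$ that vanish on histories ending at a sure buyer. We use $y$ to split each edge between its endpoints. Let $\varphi(t)=1/(1+e^{-t/\eta})$, so that $\varphi(t)+\varphi(-t)=1$. Let $\chi_e$ indicate that the tail of edge $e$ precedes its head. For a history $h$ ending at $i$, define the *load*
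$$L_y(h)=E\Big[\sum_{e\ni i}w_e\chi_e\,\varphi(y_{j(e)}-y_i)\ \Big|\ h\Big],$$
where $j(e)$ is the other endpoint of $e$. If $i$ is free, put
$$\Psi(y)(h)=\operatorname{clip}\Big((1-\kappa)y(h)+\frac\eta2\Big(\ln\Big(\eta+\frac{L_y(h)}{|a_i|}\Big)-3\eta\Big)\Big),\tag{4}$$
where clip is the projection onto $[-\Lambda,0]$. If $i$ is sure, put $\Psi(y)(h)=0$.

Finally, for a function $x$ from histories to $[0,1]$, let $F(x)$ be $\Pi(x)$ with each product $x_ix_j$ replaced by $\min(x_i,x_j)$.

**Lemma 4.** *The map $\Psi$ is a $(1-\kappa)$-contraction in the maximum norm. If $y$ is its fixed point and $x=e^y$, then every rule $z$ satisfies*
$$F(x)\ge\Pi(z)-\epsilon I(z)-2\xi W.$$

**Proof.** Before clipping, and up to a constant, (4) has the form
$$(1-\kappa)t+\frac\eta2\ln\Big(\eta+\sum_l\alpha_l\varphi(t_l-t)\Big),\qquad\alpha_l\ge0.\tag{5}$$
Since $0\le\varphi'\le\varphi/\eta$, the derivatives in the $t_l$ are nonnegative and have a sum $S\le1/2$. The derivative in $t$ is $1-\kappa-S\ge0$. So every function of the form (5) is $(1-\kappa)$-Lipschitz in the maximum norm, and clipping preserves this.

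Let $y$ be the fixed point, and write $L_i$ for the load at the history ending at $i$. For a free buyer, (4) gives two implications.

- If $y_i<0$, then $\frac\eta2(\ln(\eta+L_i/|a_i|)-3\eta)\le\kappa y_i\le0$. Hence $L_i\le e^{3\eta}|a_i|$.
- If $y_i>-\Lambda$, the same expression is at least $\kappa y_i\ge-\eta^2/2$. Hence $L_i\ge(e^{2\eta}-\eta)|a_i|\ge(1+\eta)|a_i|$.

We claim that for every buyer and every order,
$$x_i\Big(a_i+\frac{L_i}{1+\eta}\Big)\ge z_i\big(a_i+e^{-3\eta}L_i\big)-\xi d_i.\tag{6}$$
Suppose $x_i=1$. The left side is at least $a_i+e^{-3\eta}L_i$. It is also at least $-\xi d_i$, either because $i$ is sure or by the second implication. These bounds cover both values of $z_i$.

Suppose $x_i<1$. The first implication makes the right side at most $-\xi d_i$. The left side is nonnegative if $x_i>\xi$, and it is at least $-\xi|a_i|\ge-\xi d_i$ if $x_i=\xi$. This proves (6).

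Since $z_i$ is determined by the history at $i$,
$$E\sum_iz_iL_i=E\sum_{e=(i,j)}w_e\chi_e\big(\varphi(y_j-y_i)z_i+\varphi(y_i-y_j)z_j\big)\ge I(z).$$
The same identity holds with $x$ in place of $z$. If $t=y_j-y_i\ge0$, then
$$\varphi(t)x_i+\varphi(-t)x_j=x_i\Big(1+\frac{e^t-1}{1+e^{t/\eta}}\Big)\le(1+\eta)\min(x_i,x_j),$$
because $e^t-1\le\eta(e^{t/\eta}-1)$ by convexity. The case $t<0$ is symmetric.

Now sum (6) over $i$ and take expectations. The left side is at most $F(x)$. The right side is at least $E\sum_i a_iz_i+e^{-\epsilon}I(z)-2\xi W$, and $e^{-\epsilon}\ge1-\epsilon$. □

**Theorem 5.** *For $\epsilon,\zeta\in(0,1/2]$, DifferentPrices has a randomized strategy whose expected profit is at least*
$$\Pi(z)-\epsilon I(z)-\zeta W\qquad\text{for every rule }z.$$
*Each offer takes time $\exp(O(\epsilon^{-2}\log^3(1/\epsilon\zeta)))$ times a polynomial in the input length.*

**Proof.** We estimate the fixed point $y$ by a recursive procedure $\mathrm{Est}(h,t)$. It returns $0$ if $t=0$ or if the last buyer $i$ of $h$ is sure. Otherwise it does the following.

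1. Draw $s$ independent samples. Each consists of a uniform completion of $h$ to an order, and an edge $e\ni i$ chosen with probability $w_e/d_i$.
2. Compute $\hat y=\mathrm{Est}(h,t-1)$. For each sample, compute $\hat y'=\mathrm{Est}(h',t-1)$, where $h'$ is the prefix of the sampled order that ends at $j(e)$.
3. Return the value of (4), with $y(h)$ replaced by $\hat y$ and the load replaced by the sample average of $d_i\chi_e\varphi(\hat y'-\hat y)$. Compute it to precision $\kappa\xi/4$, staying within $[-\Lambda,0]$.

Call an invocation *bad* if its sample average, evaluated with the true values of $y$, differs from $L_y(h)$ by more than $\kappa\xi^2d_i/2$. By Hoeffding's inequality, this has probability at most $2\exp(-s\kappa^2\xi^4/2)$.

If an invocation is not bad, sampling changes (4) at $y$ by at most $\kappa\xi/4$, since $|a_i|>\xi d_i$. The sampled update also has the form (5). So if no invocation is bad, the largest error $E_t$ at level $t$ satisfies
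$$E_0\le\Lambda,\qquad E_t\le(1-\kappa)E_{t-1}+\kappa\xi/2.$$
For $K=\lceil\kappa^{-1}\ln(2\Lambda/\xi)\rceil$ this gives $E_K\le\xi$.

A call to $\mathrm{Est}(h,K)$ makes at most $(s+2)^K$ invocations. Some $s$ polynomial in $1/\epsilon\xi$ satisfies $2(s+2)^K\exp(-s\kappa^2\xi^4/2)\le\xi$. With this choice, the call is within $\xi$ of $y(h)$ with probability at least $1-\xi$. Since $K=O(\epsilon^{-2}\Lambda^2)$, the running time is as claimed.

The strategy first draws one threshold $\theta$ uniformly from $\{1/Z,2/Z,\dots,1\}$, where $Z=\lceil1/\xi\rceil$. For a sure buyer it sets $\hat x_i=1$. For a free buyer at history $h$, it takes a multiple $\hat x_i\in[0,1]$ of $1/Z$ within $\xi$ of $e^{\mathrm{Est}(h,K)}$. It serves $i$ when $\theta\le\hat x_i$.

Given the order and the estimates, $i$ is served with probability $\hat x_i$, and both $i$ and $j$ are served with probability $\min(\hat x_i,\hat x_j)$. The expected profit is therefore $E\,F(\hat x)$. For a free buyer, $E|\hat x_i-x_i|\le3\xi$, and the expression inside $F$ is $d_i$-Lipschitz in her coordinate. Hence the expected profit is at least $F(x)-6\xi W$. Lemma 4 completes the proof. □

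Taking $\zeta=\epsilon$ gives profit at least $\mathrm{OPT}-2\epsilon W$, in polynomial time for every fixed $\epsilon$. Taking $\zeta=1/\mathrm{poly}(n)$ gives the quasi-polynomial strategy stated in the abstract.

### 4.2. Hardness for asymmetric influences

We reduce from the PSPACE-complete problem of evaluating a quantified CNF formula $\Phi$ [16]. Let it have $r$ variables, numbered from the outermost quantifier. Let $\Phi_t(b_1,\dots,b_t)$ be its truth value when the first $t$ variables are fixed.

The market has two *markers* $u_t^0,u_t^1$ for each variable. An order $\pi$ assigns to variable $t$ the superscript $b_t(\pi)$ of the earlier marker. All other buyers are *gates*. Let $n_0$ be the total number of buyers, and put $H=n_0!$.

Each gate $g$ has a *score*, which depends on the order and on the decisions $x$. An OR gate with input set $S$ has score $2\sum_{i\in S}x_i[i\prec g]-1$. An AND gate has score $2\sum_{i\in S}x_i[i\prec g]-2|S|+1$. We list the gates as follows.

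1. For each $t$ and $b\in\{0,1\}$, a *literal gate* $g=\ell_t^b$ with score
$$2x_{u_t^b}[u_t^b\prec g]+2x_{u_t^{1-b}}[g\prec u_t^{1-b}]-3.$$
2. For each clause, the OR of the gates $\ell_t^b$ for which setting variable $t$ to $b$ satisfies the clause. Then the AND of all clause gates, called $A_r$.
3. For $t=r,\dots,1$:
   - for $b=0,1$, the AND of $A_t$ and $\ell_t^b$, called $e_t^b$;
   - for $b=0,1$, a *forecast gate* $g=f_t^b$ with score
   $$2H\Big(x_{e_t^b}+\sum_{j<t}x_{u_j^0}[u_j^0\prec g]-(t-1)\Big)-1;$$
   - a gate $A_{t-1}$ with inputs $f_t^0,f_t^1$, which is an OR if variable $t$ is existential and an AND if it is universal.

Let $g_1,\dots,g_k$ be this list, with scores $s_1,\dots,s_k$. Each score involves only the decisions for markers and for gates earlier in the list. It is an integer of absolute value at most $C=2Hn_0$.

Put $\lambda_j=(4CH)^{k-j}$ for $0\le j\le k$. Define the market so that the profit on an order is
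$$\lambda_0\sum_{\text{markers }u}x_u+\sum_{j=1}^k\lambda_jx_{g_j}s_j.\tag{7}$$
All nonconstant terms of the scores have nonnegative coefficients, and $x_ix_j=x_ix_j([i\prec j]+[j\prec i])$. So (7) has the form used in (3), with nonnegative weights of polynomial bit length.

Define a rule $x^*$ by induction along the list. It serves every marker. It serves $g_j$ at history $h$ exactly when $E[s_j(x^*)\mid h]>0$. Explicitly:

- $\ell_t^b$ is served exactly when $u_t^b\prec\ell_t^b\prec u_t^{1-b}$.
- An OR gate is served exactly when some input was served before it arrived. An AND gate is served exactly when all its inputs were.
- $f_t^b$ is served exactly when $u_1^0,\dots,u_{t-1}^0$ have arrived and $e_t^b$ is served in some completion of the current history.

The last item holds because a positive conditional probability is at least $1/H$. In all cases $|E[s_j(x^*)\mid h]|\ge1$. Call a gate *live* if $x^*$ serves it in some order.

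**Lemma 6.** *The gate $A_0$ is live if and only if $\Phi$ is true.*

**Proof.** We first show, by downward induction on $t$, that if $A_t$ is served in $\pi$, then $\Phi_t(b_1(\pi),\dots,b_t(\pi))$ is true. For $t=r$, this holds because a served gate $\ell_j^b$ has $b=b_j(\pi)$.

Suppose $f_t^b$ is served in $\pi$. Then $A_t$ and $\ell_t^b$ are served in some completion $\pi'$ of its history. This history contains $u_1^0,\dots,u_{t-1}^0$, so $b_j(\pi')=b_j(\pi)$ for $j<t$. Also $b_t(\pi')=b$. By induction, $\Phi_t(b_1(\pi),\dots,b_{t-1}(\pi),b)$ is true. The claim for $A_{t-1}$ follows from its type.

For the converse, given an assignment $\mathbf b$, let $\pi_{\mathbf b}$ begin with the blocks
$$f_t^0,\ f_t^1,\ u_t^{b_t},\ \ell_t^0,\ \ell_t^1,\ u_t^{1-b_t}\qquad(t=1,\dots,r)$$
and continue with the other gates in list order. We show by downward induction that $A_t$ is served in $\pi_{\mathbf b}$ whenever $\Phi_t(b_1,\dots,b_t)$ is true. For $t=r$, this holds because every $\ell_j^{b_j}$ is served.

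Suppose $\Phi_t(b_1,\dots,b_{t-1},b)$ is true, and let $\mathbf b'$ extend this partial assignment. By induction $A_t$ is served in $\pi_{\mathbf b'}$, and hence so is $e_t^b$. The orders $\pi_{\mathbf b}$ and $\pi_{\mathbf b'}$ agree up to and including $f_t^b$, and this prefix contains $u_1^0,\dots,u_{t-1}^0$. So $f_t^b$ is served in $\pi_{\mathbf b}$. The claim for $A_{t-1}$ again follows from its type. □

Let $Q_j$ consist of the markers and the live gates among $g_1,\dots,g_j$. Put $V_j=\mathrm{OPT}(Q_j)$, so that $V_0=2r\lambda_0$.

**Lemma 7.** *Let $1\le j\le k$ and $Q=Q_{j-1}\cup\{g_j\}$.*

*(a) $\mathrm{OPT}(Q)=V_j$, and $V_j>V_{j-1}$ if and only if $g_j$ is live.*

*(b) Every proper subset $Q'$ of $Q$ has $\mathrm{OPT}(Q')\le V_{j-1}$.*

**Proof.** (a) Take an optimal rule $x$ among those that serve only $Q$. It serves all markers, because their initial values are positive and all weights are nonnegative.

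Suppose $x$ differs from $x^*$ on $Q$. Let $g_i$ be the first gate of $Q$ on which they differ, say at history $h$. The earlier gates outside $Q$ are not live, so $s_i(x)=s_i(x^*)$. Change the single value $x(h)$ to $x^*(h)$. Since $h$ has probability at least $1/H$, the expected $i$th term of (7) grows by at least $\lambda_i/H$. Earlier terms do not change. Later terms lose at most $2C\sum_{l>i}\lambda_l<\lambda_i/H$. This contradicts optimality.

Hence
$$\mathrm{OPT}(Q)=V_0+\sum_{i\le j}\lambda_iE[x^*_{g_i}s_i(x^*)].$$
The $i$th summand is positive if $g_i$ is live and zero otherwise. The same argument for $Q_{j-1}$ expresses $V_{j-1}$ by the sum over $i\le j-1$. This proves (a).

(b) We also prove, by induction, that every proper subset of $Q_j$ has optimum strictly below $V_j$. This is clear for $Q_0$.

Let $v\in Q_{j-1}$. Both $V_{j-1}$ and $\mathrm{OPT}(Q_{j-1}\setminus\{v\})$ are multiples of $\lambda_{j-1}/H$, and the second is smaller by induction. In a rule that serves only $Q$, refusing $g_j$ changes only the $j$th term of (7). Therefore
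$$\mathrm{OPT}(Q\setminus\{v\})\le V_{j-1}-\lambda_{j-1}/H+C\lambda_j<V_{j-1}.$$
Every proper subset of $Q$ lies in such a set $Q\setminus\{v\}$ or in $Q_{j-1}$, which proves (b). If $g_j$ is live, the strict statement for $Q_j=Q$ follows from (a) and (b). Otherwise $Q_j=Q_{j-1}$. □

**Theorem 8.** *Consider DifferentPrices with weights written in binary.*

*(a) Deciding whether $\mathrm{OPT}>0$ is PSPACE-complete under polynomial-time Turing reductions.*

*(b) Suppose a polynomial-time strategy earns at least $\rho\cdot\mathrm{OPT}$ in expectation on every market, where $\rho>0$ may depend on the market. If the strategy is deterministic, then $\mathrm P=\mathrm{PSPACE}$. If it is randomized and $1/\rho$ is polynomially bounded in the input length, then $\mathrm{BPP}=\mathrm{PSPACE}$.*

**Proof.** Depth-first backward induction computes OPT in polynomial space. For hardness, we compute $(Q_j,V_j)$ for $j=1,\dots,k$ in turn. By Lemma 6, this decides $\Phi$.

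Suppose $Q_{j-1}$ and $V_{j-1}$ are known, and let $Q=Q_{j-1}\cup\{g_j\}$. By Lemma 7(a), it suffices to find $\mathrm{OPT}(Q)$. This is a multiple of $1/H$ in $[V_{j-1},V_{j-1}+C\lambda_j]$. Binary search finds it with polynomially many tests of the form "$\mathrm{OPT}(Q)>T$?", where $T>V_{j-1}$ is an odd multiple of $1/(2H)$.

For such a test, take the market induced by $Q$ and choose $\Gamma>\max_i(|a_i|+d_i)$. Lower every initial value by $\Gamma$. Add a buyer $o$ with initial value $-T$ and an edge of weight $\Gamma$ to every other buyer.

A sale to a buyer of $Q$ made without an earlier sale to $o$ only lowers the profit. After a sale to $o$, the set $Q'$ of buyers still to arrive forms its original induced market. So every strategy earns at most
$$E\big[\,[o\text{ is served}]\,(\mathrm{OPT}(Q')-T)\,\big].$$
By Lemma 7(b), the factor $\mathrm{OPT}(Q')-T$ is negative whenever $o$ is not first.

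If $\mathrm{OPT}(Q)<T$, the new market has optimum $0$, and a strategy with nonnegative expected profit never serves $o$. If $\mathrm{OPT}(Q)>T$, the optimum is $(\mathrm{OPT}(Q)-T)/(|Q|+1)>0$. A strategy that earns a $\rho$ fraction of it must serve $o$ with probability at least $\rho$ when she arrives first.

So each test is one query to the problem in (a). For (b), present $o$ to the strategy as the first buyer and see whether she is served. In the randomized case, polynomially many repetitions make the error probability exponentially small. □

## 5. UniquePrice vs. DifferentPrices

Ehsani et al. [1] showed that different prices can earn much more than a unique price. With asymmetric influences, this gain has a computational cost. A near-optimal unique price can always be found in time $\tilde O(n\Delta/\epsilon^2)$, while for different prices it is PSPACE-hard even to tell whether any profit is possible. In particular, the exact algorithm of [1] for symmetric influences cannot extend to all markets unless P = PSPACE. Theorem 5 gives an approximate extension.

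Three questions remain open. Theorem 3 does not show that the factor $\epsilon^{-2}$ in Theorem 2 is necessary. Theorem 8 uses exponentially large weights and does not cover polynomially bounded ones. Finally, we do not know whether the running time in Theorem 5 can be made polynomial in $1/\zeta$.
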